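# Additive Dimension and the Complexity of the Necessary Top-k Winners in Partial Voting Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate is a necessary top-$k$ winner of a partial voting profile if it finishes among the first $k$ in every completion, under a tie breaker given as input. Imber and Kimelfeld showed that this is decidable in polynomial time for fixed $k$ and positional scoring rules with polynomially bounded scores. We study all positional scoring rules, with no assumption of purity or of small scores. The governing parameter is the additive dimension $d(m)$ of the score vector for $m$ candidates. Let $k=k(m)$ be efficiently computable, possibly constant, with $3\le k(m)\le m/2$ for large $m$. We prove that the problem is coNP-complete if the running maximum of $k(m)d(m)$ grows at least polynomially, and solvable in quasi-polynomial time if it is polylogarithmic. Both conditions are also necessary, assuming that SAT requires time $2^{L^{\Omega(1)}}$ for all large input lengths $L$. Unless P = NP, the classification does not extend to $k=2$.

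## 1 Introduction

Many elections fill several places at once, as when a shortlist or a group of finalists is chosen. A common procedure uses a *positional scoring rule*: every ballot awards points by position, and the $k$ candidates with the largest totals are selected. The points may be small integers, as in plurality, veto and Borda. They may also require many digits, as in the geometric rule $2^{m-j}$, or in the Dowdall rule $1/j$ once it is scaled to integers.

Konczak and Lang [2005] proposed to treat incomplete ballots as partial orders, and to ask who wins in all of their completions (the *necessary* winners) or in some completion (the *possible* winners). Necessary winners are tractable for every positional scoring rule. Among the pure rules, possible winners are tractable for plurality and veto and NP-complete otherwise [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012].

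Imber and Kimelfeld [2020] initiated the corresponding study of top-$k$ winners. When $k$ is part of the input, they proved that recognizing a necessary top-$k$ winner is coNP-complete for broad classes of rules, and later for all positional scoring rules [2021]. When $k$ is fixed, they gave a polynomial-time algorithm, provided that the scores are polynomial in the number $m$ of candidates. They singled out $2^{m-j}$ as a rule that the algorithm does not cover, and the later paper lists a full classification for fixed $k$ as an open problem.

We give a classification for the necessary top-$k$ winners. It covers every positional scoring rule and every fixed $k\ge3$, and more generally every efficiently computable $k(m)$ between $3$ and $m/2$. Normalize the lowest score to zero, and let the *dimension* $d(m)$ be the largest number of scores that satisfy no nontrivial linear relation with coefficients in $\{-2,\dots,2\}$. Let $w(m)$ be the running maximum of $k(m)d(m)$.

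- The problem is coNP-complete if $w(m)=m^{\Omega(1)}$ (Theorem 2). This contains the known hardness for input $k$. It also gives hardness already for $k=3$ under every rule of polynomially large dimension, including $2^{m-j}$ and Dowdall.
- For $n$ voters, the problem is solvable in time $(nm)^{O(k(m)d(m))}$, which is quasi-polynomial if $w$ is polylogarithmic (Theorem 3).
- Both conditions on $w$ are necessary if SAT requires time $2^{L^{\Omega(1)}}$ for all large lengths $L$ (Theorem 4). Under this hypothesis, some pure rules make the problem neither polynomial-time solvable nor coNP-hard.
- There is a pure rule of the largest possible dimension that is solvable in polynomial time for $k=2$ (Theorem 5). Hence the restriction $k\ge3$ is needed unless P = NP.

The main contribution is the hardness proof, which uses nothing about the scores except their dimension. The algorithm of Theorem 3 is that of Imber and Kimelfeld, with a sharper analysis.

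Dimension is a standard notion in additive combinatorics [Lev and Yuster, 2011; Shkredov, 2022]. A related measure, the doubling constant, has been used to parameterize Subset Sum and integer programming [Randolph and Węgrzycki, 2024].

## 2 Preliminaries

**Voting Profiles and Positional Scoring Rules.** A *voting profile* $\mathbf T=(T_1,\dots,T_n)$ is a sequence of linear orders on a set $C$ of $m\ge2$ candidates. A *positional scoring rule* $r$ specifies, for every $m$, integers $r(m,1)\ge\dots\ge r(m,m)$ that are not all equal and are computable in time polynomial in $m$. They may be exponentially large. We write $s_j=r(m,j)$ when $m$ is clear. Subtracting a constant changes no outcome, so we always assume $s_m=0$.

A voter gives $s_j$ points to the candidate in position $j$, and $s(\mathbf T,c)$ is the total of $c$. A rule is *pure* if each score vector arises from the previous one by inserting one entry. It is *strongly pure* if the insertion is always at one of the two ends.

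**Partial Profiles and Top-k Winners.** A *partial profile* $\mathbf P=(P_1,\dots,P_n)$ is a sequence of partial orders on $C$. A *completion* replaces each $P_i$ by a linear extension. A *tie breaker* is a linear order on $C$. Candidate $a$ *defeats* $c$ in $\mathbf T$ if $a$ has a larger total, or has the same total and precedes $c$ in the tie breaker. We call $c$ a *necessary top-$k$ winner* if in every completion fewer than $k$ candidates defeat $c$.

Let $k$ be a positive integer function of $m$, computable in time polynomial in $m$. The input of $\mathsf{NTW}\langle k\rangle$ consists of $C$, $\mathbf P$, a tie breaker and a candidate $c$. The question is whether $c$ is a necessary top-$k(m)$ winner. This problem is in coNP. We call $k$ *admissible* if there is an $m_0$ such that $3\le k(m)\le m/2$ for all $m\ge m_0$. Every constant $k\ge 3$ is admissible.

**Theorem 1** [Imber and Kimelfeld, 2020; 2021]. *For every positional scoring rule, recognizing a necessary top-$k$ winner is coNP-complete when $k$ is part of the input. If $k$ is fixed and the scores are polynomially bounded, then $\mathsf{NTW}\langle k\rangle$ is in P.*

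**Dimension.** A finite set $X$ of integers is *independent* (or *2-dissociated*) if the only solution of
$$\sum_{x\in X}\lambda_xx=0,\qquad \lambda_x\in\{-2,-1,0,1,2\},$$
is the zero solution. For an arbitrary finite set $X$ of integers, $\dim(X)$ is the largest size of an independent subset. Given $r$ and $k$, define
$$d(m)=\dim\{r(m,1),\dots,r(m,m)\},\qquad w(m)=\max_{2\le m'\le m}k(m')\,d(m').$$
We have $1\le d(m)\le m-1$. The subset sums of an independent set are distinct, so $2^{d(m)}\le ms_1+1$. In particular, polynomially bounded scores have dimension $O(\log m)$.

**Additional Notation.** Logarithms are to base 2. *Quasi-polynomial* time means time $2^{(\log L)^{O(1)}}$ on inputs of length $L$. Hidden constants may depend on $r$ and on the function $k$. Completeness refers to polynomial-time many-one reductions.

## 3 Hardness of Necessary Top-k Winners

This section proves the following theorem.

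**Theorem 2.** *Let $r$ be a positional scoring rule and let $k$ be admissible. If $w(m)=\Omega(m^\varepsilon)$ for some $\varepsilon>0$, then $\mathsf{NTW}\langle k\rangle$ is coNP-complete.*

We first show that partial votes can express an allocation problem whose item values are differences of scores. Next we show how to find many independent scores efficiently. We then encode three-dimensional matching as an allocation problem.

### 3.1 From Allocations to Partial Profiles

Fix $m$. An *allocation instance* consists of a set $A$ of agents, a list of items, and a demand for every agent.

- Each item has two distinct *eligible* agents and a *value* $s_i-s_j$, where the positions $1\le i<j\le m$ satisfy
$$j\le 2i\qquad\text{and}\qquad 2(j-i)\le m-|A|+1.\tag{1}$$
- Each agent $a$ has a *demand* $D_a=\sum_j\lambda_{a,j}s_j$. The integers $\lambda_{a,j}$ may be negative and are given in unary.

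An *allocation* gives every item to one of its eligible agents. An agent $a$ is *satisfied* if it receives total value at least $D_a$. Let $\mathrm{opt}$ be the largest number of agents satisfied by one allocation.

**Lemma 1.** *Given an allocation instance and an integer $f\ge0$ with $|A|+f+2\le m$, one can construct a partial profile over $m$ candidates, a tie breaker and a candidate $c$ such that the maximum number of candidates that defeat $c$ in a completion is $f+\mathrm{opt}$. The time is polynomial in $m$ and the length of the instance.*

*Proof.* The candidates are the agents, a set $F$ of size $f$, two candidates $c$ and $z$, and enough further candidates to reach $m$. The tie breaker puts $c$ last. The profile has two parts.

*Item voters.* There is one voter for every item. Consider an item with positions $i<j$ and eligible agents $a,b$, and put $\ell=j-i$. By (1), $\ell\le i$. The partial order has three layers, each entirely above the next:

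1. a chain of $i-\ell$ candidates;
2. two mutually incomparable chains of $\ell$ candidates each, whose lowest members are $a$ and $b$;
3. a chain of $m-j$ candidates.

The outer layers have $m-2\ell\ge|A|-1$ places. We put $c$ and all agents other than $a,b$ there, so that their positions are fixed. The remaining places are filled arbitrarily.

The middle layer occupies positions $i-\ell+1,\dots,j$. In every linear extension, the lower of $a,b$ is last in this layer and gets $s_j$. The higher one is preceded by the first layer and by the other $\ell-1$ members of its own chain, so it gets at most $s_i$. Either agent can get exactly $s_i$, by placing its whole chain above the other chain.

For $x\in A\cup\{c\}$, define $\beta_x$ as a sum over the items. An item with positions $i<j$ contributes $s_j$ if $x$ is eligible for it, and otherwise contributes the score of the fixed position of $x$.

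*Complete voters.* We adjust the totals by circular blocks, a technique of Baumeister, Roos and Rothe [2011]. For $x\ne z$ and $j<m$, take an order with $z$ in position $j$ and $x$ in position $m$. Its $m$ cyclic shifts give every candidate the same total. Now exchange $x$ and $z$ in the unshifted order only. Relative to the common total, this block gives $+s_j$ to $x$ and $-s_j$ to $z$. Reversing the roles of $x$ and $z$ reverses the signs. Thus any integer combination of scores can be given to $x$ as a bonus, at the expense of $z$.

Let $p$ be the number of items, and put
$$K=\Big(p+1+\sum_{a,j}|\lambda_{a,j}|\Big)s_1.$$
We give the bonus $K-\beta_c$ to $c$, the bonus $K-\beta_a-D_a$ to each agent $a$, and the bonus $K+s_1$ to each member of $F$. Each bonus is an explicit combination of scores with polynomially bounded coefficients, so polynomially many blocks suffice. Each bonus is nonnegative, so the net change for $z$ is at most zero.

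*Correctness.* Subtract from all totals the common amount contributed by the blocks. In every completion, $c$ then has exactly $K$, and the members of $F$ have more than $K$. Candidates outside $A\cup F\cup\{c\}$ have at most $ps_1<K$.

Given a completion, allocate each item to the eligible agent that its voter ranks higher. If agent $a$ receives total value $V_a$, then its total score is at most $K-D_a+V_a$. Hence every agent that defeats $c$ is satisfied. Conversely, every allocation has a completion in which all of these bounds are attained. As $c$ loses ties, every satisfied agent defeats $c$ in that completion. ∎

### 3.2 Finding Independent Scores

The definition of $d(m)$ guarantees that an independent set exists, but a reduction has to compute one. Lattice reduction does this with a quadratic loss.

We use the following fact. Given integers $x_1,\dots,x_t,y$, one can decide in polynomial time whether $\sum_i\lambda_ix_i=y$ has an integer solution. If it does, one can find a solution whose Euclidean norm is at most $2^{t/2}$ times the minimum. Indeed, the Hermite normal form yields a solution $\lambda^0$ and a basis of the lattice $\Lambda$ of homogeneous solutions [Kannan and Bachem, 1979]. The algorithm of Babai [1986] then finds $v\in\Lambda$ with $\|\lambda^0-v\|\le2^{t/2}\operatorname{dist}(\lambda^0,\Lambda)$.

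**Lemma 2.** *Given a finite set $X$ of integers in binary, one can compute in polynomial time an independent set $I\subseteq X$ with $\dim(X)\le12|I|^2$.*

*Proof.* If $X\subseteq\{0\}$, return the empty set. Otherwise, start with one nonzero element. Given the current set $I=\{x_1,\dots,x_t\}$, apply the above fact, for every $x\in X\setminus I$, to the equation
$$\sum_{i=1}^t\lambda_ix_i=2x.\tag{2}$$
Call $x$ *far* if (2) has no integer solution, or if the returned solution has norm greater than $4\sqrt t\,2^{t/2}$. If there is a far element, add one to $I$ and repeat. Otherwise, stop. There are at most $|X|$ rounds.

The set remains independent. A nontrivial relation on $I\cup\{x\}$ with coefficients in $\{-2,\dots,2\}$ must give $x$ the coefficient $\pm1$ or $\pm2$, because $I$ is independent. It therefore yields an integer solution of (2) with all $|\lambda_i|\le4$. This solution has norm at most $4\sqrt t$, so $x$ is not far.

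To bound the dimension, we count subset sums as Lev and Yuster [2011] do. Let $t$ be the final size of $I$. For every $x\in X$, the number $2x$ is an integer combination of $I$ with coefficients of absolute value at most $4\sqrt t\,2^{t/2}\le2^{t+2}$. Take an independent subset of $X$ of size $d=\dim(X)$. Its $2^d$ doubled subset sums are distinct, and each is an integer combination of $I$ with coefficients of absolute value at most $d\,2^{t+2}$. Hence
$$2^d\le(d\,2^{t+3}+1)^t\le(d\,2^{t+4})^t.$$
Since $\log d\le2\sqrt d$, we obtain $d\le t(t+4+\log d)\le5t^2+2t\sqrt d$. Therefore $\sqrt d\le(1+\sqrt6)t$, and so $d\le12t^2$. ∎

Condition (1) requires the two positions of an item to be reasonably close. We therefore partition the positions into the *windows*
$$\{1\},\ \{2\},\ \{3,4\},\ \{5,\dots,8\},\ \dots,$$
where the last window ends at $m$. There are $\lceil\log m\rceil+1$ windows. If $i<j$ lie in the same window, then $j\le2i-2$, and so $2(j-i)\le j-2\le m-2$. Thus such a pair satisfies (1) when $|A|=3$.

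Apply Lemma 2 to the scores of each window, and let $t(m)$ be the size of the largest set returned. Every independent set of scores can be split into independent subsets of the scores of the individual windows. Consequently,
$$d(m)\le12\,(\lceil\log m\rceil+1)\,t(m)^2.\tag{3}$$

### 3.3 Proof of Theorem 2

We reduce from *three-dimensional matching* (3DM). An instance consists of disjoint sets $U_1,U_2,U_3$ of size $q\ge1$ and a set $E\subseteq U_1\times U_2\times U_3$. The question is whether $E$ contains a *perfect matching*, that is, $q$ pairwise disjoint triples. Let $U=U_1\cup U_2\cup U_3$, and let $\deg(u)$ be the number of triples containing $u$. We assume $1\le\deg(u)\le3$ for all $u$, a restriction under which 3DM is NP-complete [Garey and Johnson, 1979, SP1]. The *size* of the instance is $N=|U|+|E|$.

**Lemma 3.** *Suppose that $3\le k(m)\le m/2$ and $\max\{k(m),t(m)\}\ge N$. A 3DM instance of size $N$ can be transformed, in time polynomial in $m$, into an instance of $\mathsf{NTW}\langle k\rangle$ with $m$ candidates whose answer is "no" if and only if a perfect matching exists.*

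*Proof.* We treat the two terms of the maximum separately.

**Case 1: $t(m)\ge N$.** Take $N$ independent scores from one window. Assign the $|E|$ largest to the triples and the others to the elements, one score each. Denote them by $x_e$ for $e\in E$ and $x_u$ for $u\in U$.

There are three agents $a_1,a_2,a_3$, and indices $h$ are read modulo 3. For every triple $e=(u_1,u_2,u_3)$ and every $h$, there is an item $(e,h)$ of value $x_e-x_{u_h}$, with eligible agents $a_h$ and $a_{h+1}$. Condition (1) holds because all the scores come from one window. The demand of $a_h$ is
$$D_h=\sum_{e\in E}x_e-\sum_{u\in U_h}x_u-\sum_{u\in U_{h-1}}(\deg(u)-1)\,x_u .$$

Describe an allocation by setting $y_{e,h}=1$ if item $(e,h)$ goes to $a_h$, and $y_{e,h}=0$ if it goes to $a_{h+1}$. For $u\in U_h$, put $Y_u=\sum_{e\ni u}y_{e,h}$. Agent $a_h$ receives the items $(e,h)$ with $y_{e,h}=1$ and the items $(e,h-1)$ with $y_{e,h-1}=0$. Their total value is
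$$V_h=\sum_{e\in E}(y_{e,h}+1-y_{e,h-1})x_e-\sum_{u\in U_h}Y_ux_u-\sum_{u\in U_{h-1}}(\deg(u)-Y_u)x_u .$$
Therefore
$$V_h-D_h=\sum_{e\in E}(y_{e,h}-y_{e,h-1})x_e+\sum_{u\in U_h}(1-Y_u)x_u+\sum_{u\in U_{h-1}}(Y_u-1)x_u.\tag{4}$$

**Claim 1.** *If there is a perfect matching, then all three agents can be satisfied.*

Given a perfect matching $Q$, set $y_{e,h}=1$ exactly when $e\in Q$. Every coefficient in (4) is then zero.

**Claim 2.** *If all three agents can be satisfied, then there is a perfect matching.*

The total value of the items and the sum of the demands both equal
$$3\sum_{e\in E}x_e-\sum_{u\in U}\deg(u)\,x_u.$$
Hence an allocation that satisfies all agents has $V_h=D_h$ for every $h$. Since $0\le Y_u\le3$, the coefficients in (4) lie in $\{-2,\dots,2\}$. By independence, they all vanish. Thus $y_{e,1}=y_{e,2}=y_{e,3}$ for every triple, and $Y_u=1$ for every element. The triples with $y_{e,1}=1$ form a perfect matching.

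Now apply Lemma 1 with $f=k(m)-3$, which is allowed because $|A|+f+2=k(m)+2\le m$. By the two claims, $k(m)$ candidates can defeat $c$ in one completion if and only if a perfect matching exists.

**Case 2: $k(m)\ge N$.** Here we use the independent-set reduction of Imber and Kimelfeld [2021], phrased as an allocation instance. Choose $i$ with $g=s_i-s_{i+1}>0$. The agents are the triples. For every two distinct intersecting triples there is one item of value $g$, with positions $i$ and $i+1$, for which those two triples are eligible. Each agent demands the total value of the items for which it is eligible.

A set of agents can be satisfied simultaneously exactly when its triples are pairwise disjoint. Hence $\mathrm{opt}\ge q$ if and only if there is a perfect matching. Put $f=k(m)-q\ge0$. Then
$$|A|+f+2=|E|+k(m)-q+2\le N+k(m)\le m.$$
This also shows that (1) holds, and Lemma 1 completes the construction. ∎

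It remains to choose $m$. We state the resulting bound in a form that will also be used in Section 4.

**Lemma 4.** *Let $k$ be admissible, with threshold $m_0$. There is an algorithm with the following property. For all $M$ and $N$ such that*
$$w(M)>w(m_0)\qquad\text{and}\qquad w(M)\ge12N^3(\lceil\log M\rceil+1),\tag{5}$$
*the algorithm transforms every 3DM instance of size at most $N$, in time $M^{O(1)}$, into an equivalent instance of the complement of $\mathsf{NTW}\langle k\rangle$.*

*Proof.* The algorithm computes $k(m)$ and $t(m)$ for $m=m_0,m_0+1,\dots$ until their maximum reaches the size of its input. It then applies Lemma 3.

By the first condition in (5), we have $w(M)=k(m)d(m)$ for some $m$ with $m_0<m\le M$. By (3) and the second condition, $k(m)t(m)^2\ge N^3$. Hence $\max\{k(m),t(m)\}\ge N$, and the search stops at this $m$ or earlier. ∎

If $w(M)=\Omega(M^\varepsilon)$, then $M=N^{\lceil4/\varepsilon\rceil}$ satisfies (5) for all large $N$. The algorithm of Lemma 4 is then a polynomial-time reduction, and Theorem 2 follows. ∎

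### 3.4 Specific Rules

For $k(m)=\lfloor m/2\rfloor$, Theorem 2 applies to every rule and recovers the hardness part of Theorem 1. For fixed $k$, applying it only requires exhibiting independent scores.

**Corollary 1.** *For every fixed $k\ge3$, $\mathsf{NTW}\langle k\rangle$ is coNP-complete under the rule $2^{m-j}$ and under the Dowdall rule.*

*Proof.* The normalized scores of the first rule include $4^i-1$ for $1\le i\le(m-1)/2$. Each of these exceeds twice the sum of the smaller ones, so they are independent.

The normalized Dowdall scores are proportional to $1/j-1/m$. Consider the positions $p<m$ that are odd primes not dividing $m$. There are $\Omega(m/\log m)$ of them. Take a combination $\sum_p\lambda_p(1/p-1/m)$ with coefficients in $\{-2,\dots,2\}$, and a prime $p$ with $\lambda_p\ne0$. Then $\lambda_p/p$ is the only term whose reduced denominator is divisible by $p$, so the combination is nonzero. ∎

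## 4 The Case of a Small Dimension

We now show that a small value of $k(m)d(m)$ gives a fast algorithm, and deduce that the condition in Theorem 2 is necessary under a complexity hypothesis.

### 4.1 Algorithms

A rule has *bounded rank* if there is a constant $\rho$ such that, for every $m$, all scores are integer combinations of the same $\rho$ integers, with coefficients of absolute value at most $m^\rho$. The $\rho$ integers may depend on $m$. This class contains all rules with polynomially bounded scores and all rules with a bounded number of distinct scores. It also contains mixtures such as $(2^m,m-2,m-3,\dots,0)$.

**Theorem 3.** *For every positional scoring rule and every $k$, $\mathsf{NTW}\langle k\rangle$ is solvable in time $(nm)^{O(k(m)d(m))}$. If $k$ is fixed and the rule has bounded rank, then the problem is in P.*

We need the following observation of Imber and Kimelfeld [2020].

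**Lemma 5.** *Given a partial order and prescribed positions for some of the candidates, one can decide in polynomial time whether a linear extension places them in those positions.*

*Proof.* Regard the candidates as unit-length tasks on one machine, with the partial order as precedence constraints. A candidate prescribed position $j$ must run within $[j,j+1]$, and every other candidate within $[1,m+1]$. Feasibility for unit-length tasks with release times, deadlines and precedence constraints is decidable in polynomial time [Garey et al., 1981]. ∎

*Proof of Theorem 3.* Write $k=k(m)$, and assume $k<m$, as otherwise the answer is "yes". Let $\Gamma$ be the number of distinct sums of at most $n$ scores, with repetitions allowed.

Consider each set $S\subseteq C\setminus\{c\}$ of size $k$. For each voter, test the at most $m^{k+1}$ placements of $S\cup\{c\}$ with Lemma 5. This lists the tuples of scores that the voter can give to these candidates. Then process the voters in turn, keeping the set of attainable tuples of totals and discarding duplicates. This set never has more than $\Gamma^{k+1}$ members. At the end, check whether all of $S$ defeats $c$ in some tuple. The overall time is $(nm\Gamma)^{O(k)}$.

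To bound $\Gamma$, let $I$ be an independent set of $d(m)$ scores. For every score $x\notin I$, the set $I\cup\{x\}$ is dependent. As in Lemma 2, $2x$ is then an integer combination of $I$ with coefficients in $[-4,4]$. The same holds trivially for $x\in I$. Twice a sum of at most $n$ scores is therefore a combination of $I$ with coefficients in $[-4n,4n]$, and so $\Gamma\le(8n+1)^{d(m)}$.

For a rule of bounded rank, the same count gives $\Gamma\le(2nm^\rho+1)^\rho$, which is polynomial. ∎

### 4.2 The Classification

We use the following hypothesis.

> **(H)** There is a $\delta>0$ such that every algorithm for SAT, for all sufficiently large $L$, takes time at least $2^{L^\delta}$ on some input of length at most $L$.

It follows from the almost-everywhere form of the Exponential Time Hypothesis. We ask for all large $L$ because a rule may have high dimension only at widely separated values of $m$. Polynomial-time reductions increase lengths only polynomially, so (H) is equivalent to the same statement for any other NP-complete problem, with a different $\delta$.

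**Theorem 4 (Classification).** *Assume (H). For every positional scoring rule and every admissible $k$, in particular every fixed $k\ge3$:*

1. *$\mathsf{NTW}\langle k\rangle$ is coNP-complete if and only if $w(m)=\Omega(m^\varepsilon)$ for some $\varepsilon>0$. Otherwise, it is not coNP-hard even under Turing reductions.*
2. *$\mathsf{NTW}\langle k\rangle$ is solvable in quasi-polynomial time if and only if $w(m)=O(\log^bm)$ for some constant $b$.*

*The two "if" directions do not require (H).*

*Proof.* The "if" directions follow from Theorems 2 and 3.

For the converse in part 1, suppose that $w$ is not $\Omega(m^\varepsilon)$ for any $\varepsilon>0$. Suppose also that SAT is decidable in time $O(L^a)$ with an oracle for $\mathsf{NTW}\langle k\rangle$. By increasing $a$, we may assume that for large $L$ the time on inputs of length at most $L$ is at most $L^a$. Put $\varepsilon=\delta/(2a)$. There are infinitely many $M$ with $w(M)\le M^\varepsilon$. For such an $M$, let $L=\lfloor M^{1/a}\rfloor$. On inputs of length at most $L$, every query has at most $M$ candidates and at most $M$ voters. Answering the queries by Theorem 3 gives total time
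$$M^{O(M^\varepsilon)}=2^{O(L^{\delta/2}\log L)}.$$
This is less than $2^{L^\delta}$ for infinitely many $L$, contradicting (H).

For the converse in part 2, suppose that $w$ is not polylogarithmic and that $\mathsf{NTW}\langle k\rangle$ is solvable in time $2^{O(\log^aL)}$. For every integer $b\ge1$, there are infinitely many $M$ with $w(M)\ge\log^{3b+2}M$. If such an $M$ is large, it satisfies (5) with $N=\lceil\log^bM\rceil$. In particular, the algorithm of Lemma 4 halts on every input. Followed by the assumed algorithm, it decides all 3DM instances of length at most $N$ in time
$$2^{O(\log^aM)}=2^{O(N^{a/b})}.$$
This holds for infinitely many $N$. For sufficiently large $b$, it contradicts (H) for 3DM. ∎

For possible winners, every pure rule is either tractable or NP-complete. Under (H), no such two-way split exists for the necessary top-$k$ winners.

**Corollary 2.** *Assume (H). There is a strongly pure rule under which $\mathsf{NTW}\langle k\rangle$ is neither in P nor coNP-hard, for every fixed $k\ge3$.*

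*Proof.* Let $\tau(m)=\min\{m-1,\lfloor2^{\sqrt{\log m}}\rfloor\}$, and use the vectors $(3^{\tau(m)-1},\dots,3,1,0,\dots,0)$. Since $\tau(m+1)-\tau(m)\in\{0,1\}$, the rule is strongly pure. Powers of 3 are independent, so $d(m)=\tau(m)$. Neither condition of Theorem 4 holds. ∎

## 5 The Case of k = 2

Case 1 of Lemma 3 uses three agents. The next theorem shows that two do not suffice in general, unless P = NP.

**Theorem 5.** *Let $x_\ell=2^{\ell^4}-1$, and let $r$ be the strongly pure rule with score vectors $(x_{m-1},\dots,x_1,x_0)$. Then $d(m)=m-1$, and $\mathsf{NTW}\langle k\rangle$ is coNP-complete for every fixed $k\ge3$. However, $\mathsf{NTW}\langle2\rangle$ is in P.*

*Proof.* Each positive score exceeds twice the sum of the smaller ones. Hence $d(m)=m-1$, and Theorem 2 gives the hardness. For $k=2$, it suffices to decide, for each pair $a,b\in C\setminus\{c\}$, whether both can defeat $c$ in one completion.

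*Fixing the position of $c$.* We push $c$ down, as in the algorithm of Xia and Conitzer [2011]. Consider a linear extension of $P_i$ in which some candidate is below $c$ without being forced below $c$ by $P_i$. Move the highest such candidate $u$ to just above $c$. The candidates between $c$ and $u$ are all forced below $c$, so by transitivity none of them is forced above $u$. The new order therefore still extends $P_i$.

The move sends $c$ and the candidates in between down by one position, and lowers nobody else. Under $r$, the gaps $s_j-s_{j+1}$ decrease with $j$, so no candidate loses more points than $c$. By repeating the move, we may assume that every voter puts $c$ in its lowest possible position. The total of $c$ is then a known integer $\gamma$. To defeat $c$, the candidates $a$ and $b$ need totals of at least $\alpha$ and $\beta$, respectively, where $\alpha,\beta\in\{\gamma,\gamma+1\}$ are determined by the tie breaker.

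*An integer program.* Call $(i,\ell)$ *feasible* if some extension of $P_i$ puts $c$ in its lowest possible position and gives $a$ the score $x_\ell$. Let $\pi_{i,\ell}$ be the largest score of $b$ in such an extension. Both can be computed by Lemma 5. Introduce a variable $y_{i,\ell}$ for every feasible pair, with
$$y_{i,\ell}\ge0,\qquad\sum_\ell y_{i,\ell}=1\ \text{ for all } i,\qquad \nu_\ell=\sum_iy_{i,\ell}\ \text{ for all }\ell.\tag{6}$$
We must decide whether (6) has an integer solution with
$$\sum_\ell\nu_\ell x_\ell\ge\alpha\qquad\text{and}\qquad\sum_{i,\ell}\pi_{i,\ell}\,y_{i,\ell}\ge\beta.\tag{7}$$
The sums in (6) are the rows of the incidence matrix of a bipartite graph, which is totally unimodular. Hence (6), together with any integer lower and upper bounds on the $\nu_\ell$, defines an integral polytope.

*Splitting the first inequality.* Let $p$ be the least positive integer with $2^{p^3}>n$, or $m-1$ if that is smaller. Then $p^3=O(1+\log n)$. For $p<\ell\le m-1$ we have
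$$x_\ell\ge2^{\ell^4-(\ell-1)^4}x_{\ell-1}\ge2^{\ell^3}x_{\ell-1}>n\,x_{\ell-1}.$$
Put $R_m=\alpha$. For $\ell=m-1,\dots,p+1$, divide with remainder to get $R_{\ell+1}=\alpha_\ell x_\ell+R_\ell$ with $0\le R_\ell<x_\ell$.

Consider an integer solution of (6), and suppose that $\ell>p$ is the largest index with $\nu_\ell\ne\alpha_\ell$. Then
$$\sum_j\nu_jx_j-\alpha=(\nu_\ell-\alpha_\ell)x_\ell+\sum_{j<\ell}\nu_jx_j-R_\ell.$$
Since $\sum_j\nu_j=n$, both $\sum_{j<\ell}\nu_jx_j$ and $R_\ell$ lie in $[0,x_\ell)$. The expression thus has the sign of $\nu_\ell-\alpha_\ell$. It follows that the first inequality in (7) holds exactly in the following cases.

- **(a)** For some $\ell>p$, we have $\nu_\ell\ge\alpha_\ell+1$, and $\nu_j=\alpha_j$ for all $j>\ell$.
- **(b)** We have $\nu_j=\alpha_j$ for all $j>p$, and $\sum_{j\le p}\nu_jx_j\ge R_{p+1}$.

*Solving the cases.* For each $\ell$ in (a), the constraints define an integral polytope. We maximize $\sum_{i,j}\pi_{i,j}y_{i,j}$ over it by linear programming and compare the optimum with $\beta$.

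For (b), take the constraints (6), the conditions in (b), and the second inequality in (7). We require only $\nu_0,\dots,\nu_p$ to be integers, a kind of relaxation used for voting problems by Bredereck et al. [2020]. This does not affect feasibility: once all $\nu_j$ are fixed at integer values, the polytope in $y$ is integral, so the maximum of $\sum_{i,j}\pi_{i,j}y_{i,j}$ is attained at an integer point.

Feasibility of a mixed integer linear program with $p+1$ integer variables is decidable in time $2^{O(p^3)}$ times a polynomial in its length [Lenstra, 1983; Kannan, 1987]. Since $p^3=O(1+\log n)$, this is polynomial time. ∎

## 6 Concluding Remarks

For admissible $k$ and under (H), the growth of $k(m)d(m)$ determines both when the necessary top-$k$ problem is coNP-complete and when it is solvable in quasi-polynomial time. Our hard instances put $c$ last in the tie breaker, so the results also hold when $c$ must be a top-$k$ winner under every tie breaker. The hardness proof does not cover the variant in which all ties favor $c$.

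Several questions remain. Within the rules of polylogarithmic dimension, bounded rank is sufficient for polynomial time when $k$ is fixed, but we do not have an exact criterion. The case $k=2$ is not classified, and Theorem 5 shows that it calls for a different criterion unless P = NP. Finally, we have not addressed the possible top-$k$ winners for fixed $k$.
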